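# Lower Bounds for Multi-Point Stochastic Oracles in Smooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding an $\epsilon$-stationary point of an $L_1$-smooth function on $\mathbb R^n$ with initial gap $\Delta$, using an unbiased multi-point zeroth-order oracle whose noise is $L_c$-Lipschitz in mean square. Let $T=L_1\Delta/\epsilon^2$ and $B=nL_c^2/\epsilon^2$. Berahas, Cao and Scheinberg showed that finite differences, with $n+1$ points per realization of the noise, use $O((1+B)T)$ realizations in expectation.

Suppose that $T$ exceeds an absolute constant and $n\ge\log((1+B)T)$. We prove that no randomized algorithm improves this order, even if it evaluates each realization at $e^n$ simultaneously chosen points. We also prove that $\Omega(n(1+B)T)$ function values are needed, however they are grouped.

If in addition $L_c\ge\epsilon$, we determine where improvement begins. With $m\ge 2n$ simultaneous points per realization, the optimal number of realizations is $B\max\{1,Tm^{-\Theta(1/n)}\}$, up to a factor $\log T$. If each realization can be called $p$ times, with a limit of between $2n$ and $e^n$ points per call, it is $B\max\{1,T/p\}$, up to the same factor.

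## 1 Introduction

Running a simulation at several inputs with the same random seed is a classical way to reduce variance [7]. Much of the noise cancels in a finite difference, and the resulting gradient estimates are better than those built from independent runs.

Berahas, Cao and Scheinberg [2] recently isolated a weak condition under which this advantage survives. Their multi-point oracle evaluates one random function on any finite set of points, and only the second moments of the noise increments are restricted. Put

$$T=\frac{L_1\Delta}{\epsilon^2},\qquad B=\frac{nL_c^2}{\epsilon^2}.$$

Roughly, $T$ counts gradient steps and $B$ counts the realizations needed to estimate one gradient. With $s$ random orthonormal directions per call, their method reaches an $\epsilon$-stationary point after

$$O\Big(\frac ns(1+B)T\Big)\ \text{calls}\qquad\text{and}\qquad O\big(n(1+B)T\big)\ \text{function values}\tag{1.1}$$

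in expectation [2, Section 4.8.4].

**What could be improved?** This method evaluates each realization at no more than $n+1$ points, although the oracle places no limit on their number. We ask three questions.

1. Can another algorithm use fewer function values?
2. Can larger query sets reduce the number of realizations, and how large must they be?
3. What changes if a seed can be stored and called again?

**Why a new construction?** A lower bound of order $BT$ calls for about $T$ unknown directions, each of which must be estimated in essentially the full dimension. They must be found in order, even against exponentially many guesses per call. The usual chain functions [1, 4] use orthogonal directions and so need $n\ge T$. We use nested wells, for which logarithmic dimension suffices.

**Limits of the results.** We count oracle operations only, and our upper bounds use an estimator that is not computationally efficient. The absolute constants are large. We do not determine the constant in the exponent $\Theta(1/n)$, or whether the logarithmic factor in the upper bounds is necessary.

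**Organization and main results.** Section 2 defines the model, and Section 3 constructs the hard functions. Section 4 proves the main lower bound, Theorem 4.3. For $T$ above an absolute constant and $n\ge\log((1+B)T)$, it shows that both bounds in (1.1) are optimal for every $s$, and that $e^n$ points per call are no better than $n+1$. Section 5 gives an algorithm that shares realizations between iterations. When also $L_c\ge\epsilon$, it answers the second and third questions up to the factors stated in the abstract. Section 6 discusses earlier work.

## 2 Assumptions

**Assumption 2.1 (Smoothness and initial gap).** The function $\phi:\mathbb R^n\to\mathbb R$, $n\ge2$, has an $L_1$-Lipschitz gradient, and $\phi(0)-\inf\phi\le\Delta$.

**Oracle M (Multi-point oracle).** There is a jointly measurable random function $f(x,\xi)=\phi(x)+e(x,\xi)$ such that, for all $x,y\in\mathbb R^n$,

$$\mathbb E\,e(x,\xi)=0,\qquad \mathbb E\big(e(y,\xi)-e(x,\xi)\big)^2\le L_c^2\|y-x\|^2.\tag{2.1}$$

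A call specifies a finite set $Y$ and returns $f(y,\xi)$ for all $y\in Y$.

This is Oracle S-0.2 of [2] with $\epsilon_f=L_v=0$, with the base point counted in $Y$, and with one law for all inputs. The parameter $L_v$ is treated in Corollary 4.5.

Under *single use*, as in [2], every call draws an independent realization $\xi$. Under *repeated use*, a call may instead name a realization drawn earlier. Algorithms may be adaptive and randomized, and they know all parameters. An algorithm *solves the problem* if, for every admissible pair $(\phi,f)$, its output satisfies $\|\nabla\phi(x)\|\le\epsilon$ with probability at least $1/2$.

The *weight* of a call is $\min\{|Y|,n\}$. The total weight of a run is at most its number of function values, and at most $n$ times its number of calls.

**Notation and conventions.** Norms are Euclidean, and $\mathbb B(c,R)$ is a closed ball. The symbols $C$ and $c_0$ denote positive absolute constants whose values may change between occurrences. In Section 3, $X\lesssim Y$ means $X\le\rho^CY$, where $\rho$ is the parameter of the construction. No such constant depends on the dimension or on the depth of the recursion.

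## 3 A Family of Hard Functions

Let $d=n-1$, and write $x=(t,z)\in\mathbb R\times\mathbb R^d$. We think of $t$ as time. The function will increase with $t$ except in a moving well, whose floor decreases with $t$.

A deep well with bounded curvature must be wide, and a wide well is easy to find. We therefore store most of the depth in wide, flat terraces. The remaining well is shallow, and it can be narrow enough to hide.

### 3.1 Construction

Let $S(y)=3y^2-2y^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Let $\mu(y)=y(1-y)$. On $[0,1]$ we have $S'=6\mu(y)$ and $\mu(S)=\mu(y)^2(3+4\mu(y))$. Hence

$$6\mu(S)\le S'\le\tfrac32,\qquad (S')^2\le12\mu(S).\tag{3.1}$$

For $y,y'\in[0,1]$ we also have

$$\mu(yy')\le y'\mu(y)+y\mu(y'),\qquad |1-2y|\ge1-4\mu(y).\tag{3.2}$$

The *well* with center $c$ and radius $R$ is

$$\omega_{c,R}(z)=S\big(2-2\|z-c\|/R\big).$$

It equals $1$ on $\mathbb B(c,R/2)$ and vanishes outside $\mathbb B(c,R)$. By (3.1),

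$$\|\nabla\omega_{c,R}\|\ge12\,\mu(\omega_{c,R})/R.\tag{3.3}$$

Fix integers $\rho\ge700$ and $J\ge1$, and set

$$b=2\rho,\qquad N=b^J,\qquad \ell_k=\rho^{k+1}/8,\qquad r=8/\rho.$$

Thus $r\ell_k=\rho^k$. The function depends on *keys* $u_1,\dots,u_N\in\mathbb R^d$ of norm at most $2$.

We first define a depth $A(t,z)$. It is a sum of *terraces*, which are multiples of wells, and one *active term* $h(t)q(t,z)$. Apart from the transfers described below, the amplitude $h$ grows at rate $h'=2$. Time is divided into steps. Within a step, $\alpha$ denotes $S$ evaluated at the elapsed fraction of that step.

Steps are grouped into blocks. A *block of level $k$ with center $c$* starts with the active shape $q=\omega_{c,\rho^{k+1}}$. It ends with $q=\omega_{c+\ell_ku,\rho^k}$, where $u$ is the last key it used.

**Level 0.** Such a block is called a *leaf*. It is one step of duration $1$ and uses the next unused key $u$. Put $c^+=c+\ell_0u$, $q_0=\omega_{c,\rho}$ and $q_1=\omega_{c^+,1}$. Define

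$$D=\|z-c\|^2-2\ell_0\langle u,z-c\rangle+\frac{\rho^2}{16},\qquad \theta=(1-\alpha)\Big(1-\frac{\alpha D}{4\rho^2}\Big),\qquad q=q_1+(q_0-q_1)\theta.\tag{3.4}$$

**Level $k\ge1$.** The block proceeds as follows. Each shrink, move and merge step has duration $\rho^k$.

1. *Shrink.* Write the incoming amplitude as $a+\rho^k$. The term $a\,\omega_{c,\rho^{k+1}}$ becomes the terrace of the block, and $h$ restarts from $\rho^k$. The active radius goes from $\rho^{k+1}$ to $\rho^k$, linearly in $\alpha$.
2. Repeat the following $b$ times. Run a block of level $k-1$, called a child, at the current active center. Then perform a *move*: the active center and radius go to $c+\ell_ku$ and $\rho^k$, linearly in $\alpha$. Here $u$ is the last key used.
3. *Merge.* Keep $q$ fixed, and replace the terrace and the active term by
$$(1-\alpha)\,a\,\omega_{c,\rho^{k+1}}+(h+\alpha a)\,q.$$
At the end the terrace has disappeared, and $h+a$ is the new active amplitude.

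Let $\tau_k$ be the duration of a block of level $k$. Run one block of level $J$, the root, from time $0$, with center $0$ and amplitude $\rho^J$. Define

$$F(t,z)=t-A(t,z)+V(z),\qquad V(z)=\tfrac12\big(\|z\|-\rho^{J+1}/2\big)_+^2.\tag{3.5}$$

It remains to treat times outside $[0,\tau_J]$. Define $\kappa$ on $(-\infty,0]$ by $\kappa(0)=0$ and $\kappa'(t)=(1+t)_+$, so that $-\frac12\le\kappa\le0$. For $t\ge\tau_J$, use (3.5) with

$$A(t,z)=\big(\rho^J+2\tau_J-2\kappa(\tau_J-t)\big)\,\omega_{\ell_Ju_N,\rho^J}(z).$$

For $t\le0$, set

$$F(t,z)=-t+2\kappa(t)-\big(\rho^J+2\kappa(t)\big)\omega_{0,\rho^{J+1}}(z)+V(z).$$

### 3.2 Properties of the construction

All times and amplitudes are independent of the keys. We first record their sizes.

**Lemma 3.1.** *Consider a block of level $k$ with center $c$.*

*(a) Its duration satisfies $b^k\le\tau_k\le(b+3)b^k$.*

*(b) In its own steps, $\rho^k\le h\lesssim b^k$. If $k\ge1$, then $0\le a\lesssim b^k$, and $a\lesssim h$ during the merge.*

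*(c) All wells of the block and its descendants are supported in $\mathbb B(c,\rho^{k+1})$. If $k\ge1$, then after the shrink all of them except its own terrace are supported in $\mathbb B(c,\rho^{k+1}/2)$.*

*Proof.* We have $\tau_0=1$ and $\tau_k=b\tau_{k-1}+(b+2)\rho^k$. Dividing by $b^k$ and using $\rho/b=1/2$ gives (a).

By induction, a block returns its incoming amplitude plus twice its duration. Thus, for $k\ge1$, we have $\rho^k\le h\le\rho^k+2\tau_k$ in the block's own steps and at the start and end of each child. Applied to the parent, this bounds $a$ and the amplitude of a leaf. The root has $a=0$. During a merge, $h\ge2b\tau_{k-1}\ge b^k$. This proves (b).

In a leaf, $\|c^+-c\|\le\rho/4$, so $q_0=1$ on the support of $q_1$. For $k\ge1$, the children's centers and the targets of the moves lie within $2\ell_k=\rho^{k+1}/4$ of $c$. The balls of radius $\rho^k$ around these points lie in $\mathbb B(c,\rho^{k+1}/2)$. Induction covers the children, and convexity covers the intermediate positions of a move. ∎

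**Lemma 3.2.** *The gradient of $F$ is Lipschitz continuous with constant $\lesssim1$, and $F(0)-\inf F\lesssim N$.*

*Proof.* At a junction of two steps the formulas agree. Both give $\partial_tA=2q$, because $S'(0)=S'(1)=0$. The same check applies at $t=0$ and $t=\tau_J$. Thus $F$ is continuously differentiable, and it suffices to bound the Lipschitz constant of $\nabla F$ on each time slab.

In a step of level $k$, rescale time and space by $\rho^k$. All radii then lie in $[\rho^{-1},\rho]$, and all displacements are at most $\rho$. The map $(z,c,R)\mapsto\|z-c\|/R$ has first and second derivatives of operator norm $\lesssim1$ wherever its value lies in $[1/2,1]$. In the original variables, therefore, $\nabla q$ has norm $\lesssim\rho^{-k}$ and Lipschitz constant $\lesssim\rho^{-2k}$. The same bounds hold for the derivative of $\alpha$.

By Lemma 3.1(b), the terms that change during this step contribute $\lesssim b^k\rho^{-2k}+\rho^{-k}\lesssim1$. There is at most one terrace per level, and together they contribute $\lesssim\sum_k(b/\rho^2)^k\lesssim1$. The term $V$ contributes $1$. The two unbounded slabs satisfy the same estimates, since $\kappa'$ is bounded and $1$-Lipschitz.

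For $0\le t\le\tau_J$, the amplitudes sum to $\rho^J+2t$, and all shapes take values in $[0,1]$. For the leaf shape this follows from (3.7) below. Hence $F\ge-\rho^J-t$ on this slab. The formulas for the other two slabs give $F\ge-\rho^J-\tau_J-1$. Since $F(0)=-\rho^J$, the gap is at most $\tau_J+1\lesssim N$. ∎

The next lemma shows that the terraces and walls create no approximate stationary points.

**Lemma 3.3.** *We have $\|\nabla F(t,z)\|\gtrsim1$ unless $t\ge\tau_J$ and $z\in\mathbb B(\ell_Ju_N,\rho^J)$.*

*Proof.* Let $G=\|\nabla_zF\|$. It suffices to prove that

$$|\partial_tF|\ge1-\rho^C\big(G+\sqrt G\big),\tag{3.6}$$

since then either $G\ge(4\rho^C)^{-2}$ or $|\partial_tF|\ge1/2$.

For $t\ge0$ and $z$ outside the active well, we have $\partial_tF\ge1$. In a leaf, the active well here means the support of $q_0$. This also covers the required points with $t\ge\tau_J$.

On the active well, Lemma 3.1(c) shows that $V$ and all terraces have zero $z$-gradient, except during a shrink. In a shrink, the nonconstant terms are concentric, and their contributions to $\nabla_zF$ all point outward. In every step, therefore, $G\ge h\|\nabla_zq\|$.

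*Shrink and move steps.* Here $\partial_tF=1-2q-h\,\partial_tq$. If $c(t)$ and $R(t)$ are the active center and radius, then

$$|\partial_tq|\le(\|c'\|+|R'|)\|\nabla_zq\|\le3\rho\|\nabla_zq\|.$$

Thus $|h\,\partial_tq|\lesssim G$. Since $R\le\rho^{k+1}\le\rho h$, (3.3) gives $\mu(q)\lesssim G$. Now (3.2) proves (3.6).

*Merge steps.* On the active well,

$$\partial_tF=1-2q+\alpha'a(1-q),\qquad G\ge12h\rho^{-k}\mu(q).$$

If $q\le1/2$, then $\partial_tF\ge1-4\mu(q)$. If $q>1/2$, then $\alpha'a(1-q)\le3\rho^{-k}a\,\mu(q)\lesssim G$, because $a\lesssim h$. Both cases give (3.6).

*Leaves.* Again $\partial_tF=1-2q-h\,\partial_tq$, and $1\le h\lesssim1$. On $\mathbb B(c^+,1/2)$ we have $q=1$ throughout the leaf, so $\partial_tF=-1$. Consider any other $z\in\mathbb B(c,\rho)$, and put $w=(z-c^+)/\|z-c^+\|$.

Since $D=\|z-c^+\|^2+\rho^2/16-\|c^+-c\|^2$, we have $0\le D\le4\rho^2$ on $\mathbb B(c,\rho)$. Consequently,

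$$0\le\theta\le1-\alpha,\qquad1-\theta\le2\alpha,\qquad|\partial_\alpha\theta|\le2.\tag{3.7}$$

In particular, $\mu(\theta)\le2\mu(\alpha)$. Also $\partial_wD\ge1$, so $-\partial_w\theta\ge\mu(\alpha)/(4\rho^2)$.

Where $\nabla q_0\ne0$, we have $\|z-c\|\ge2\|c^+-c\|$. The angle between $w$ and $z-c$ then has cosine at least $1/3$, so $-\partial_wq_0\ge\|\nabla q_0\|/3$. Moreover, $-\partial_wq_1=\|\nabla q_1\|$. Thus all three terms in

$$-\partial_wq=\theta(-\partial_wq_0)+(1-\theta)(-\partial_wq_1)+(q_0-q_1)(-\partial_w\theta)$$

are nonnegative, and (3.3) yields

$$G\gtrsim\theta\mu(q_0)+(1-\theta)\mu(q_1)+(q_0-q_1)\mu(\alpha).\tag{3.8}$$

If $q_1=0$, then $q=q_0\theta$. If $q_1>0$, then $q_0=1$ and $1-q=(1-q_1)(1-\theta)$. In either case (3.2) and (3.8) give $\mu(q)\lesssim G$. Finally, (3.1), (3.7) and (3.8) give

$$|\partial_tq|\le2(q_0-q_1)\sqrt{12\mu(\alpha)}\lesssim\sqrt G.$$

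This proves (3.6).

*Negative times.* With $\omega=\omega_{0,\rho^{J+1}}$, we have

$$\partial_tF=-1+2\kappa'(1-\omega),\qquad G\ge(\rho^J-1)\|\nabla\omega\|+\|\nabla V\|.$$

If $\omega\ge1/2$, then $1-\omega\le2\mu(\omega)\lesssim G$. Otherwise $\|z\|>\frac34\rho^{J+1}$, and $G\ge\|\nabla V\|\ge1$. Hence (3.6) holds here too. ∎

### 3.3 The oracle and the information it reveals

Number the leaves in time order, so that leaf $i$ uses $u_i$. During leaf $i$, with the notation of (3.4), let

$$\psi_i(t,z)=\frac{h(t)\,\mu(\alpha)\,q_0(z)}{16\rho}\,(z-c)\in\mathbb R^d.$$

At all other times let $\psi_i=0$. For $\sigma\ge0$, define

$$\widehat F(x,\xi)=F(x)-\sigma\sum_{i=1}^N\langle\xi_i,\psi_i(x)\rangle,\tag{3.9}$$

where $\xi_1,\dots,\xi_N$ are independent standard Gaussian vectors in $\mathbb R^d$.

Each $\psi_i$ is Lipschitz with constant $\lesssim1$, and at most one is nonzero at any point. The noise increment between $x$ and $y$ therefore has variance

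$$\sigma^2\sum_i\|\psi_i(y)-\psi_i(x)\|^2\lesssim\sigma^2\|y-x\|^2.$$

We can now fix $\Lambda=\rho^C$ so that the following properties hold.

- **(P1)** $\nabla F$ is $\Lambda$-Lipschitz, and $F(0)-\inf F\le\Lambda N$.
- **(P2)** $\|\nabla F\|>1/\Lambda$ outside the exceptional set of Lemma 3.3.
- **(P3)** $\widehat F$ satisfies (2.1) with constant $\Lambda\sigma$.

An algorithm that knows the first $i-1$ keys sees only linear information about the next key, unless it hits a small ball.

**Lemma 3.4.** *For every $i\in\{1,\dots,N\}$ and $t\in\mathbb R$ there is a set $Z_i(t)$ that is either empty or of the form*

$$\mathbb B(\bar c+\ell u_j,\ r\ell).$$

*Here $j\ge i$ and $\ell>0$ are determined by $(i,t)$, and $\bar c$ is determined by $(i,t,u_1,\dots,u_{j-1})$. For $x=(t,z)$ with $z\notin Z_i(t)$,*

$$F(x)=F_i(x)-\langle u_i,\psi_i(x)\rangle,\qquad\psi_{i'}(x)=0\ \text{ for all }i'>i,\qquad\|\nabla F(x)\|>1/\Lambda.$$

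*The functions $F_i,\psi_1,\dots,\psi_i$ depend on the keys only through $u_1,\dots,u_{i-1}$.*

*Proof.* Call a block *known* if its first leaf has index at most $i$. The center of a known block depends only on $u_1,\dots,u_{i-1}$, and the root is known.

For $t\le0$ take $Z_i(t)$ empty. For $t\ge\tau_J$ take $Z_i(t)=\mathbb B(\ell_Ju_N,\rho^J)$. This choice already gives the gradient bound, by (P2). For any other $t$, choose a step containing $t$ and consider the nested blocks that contain this step.

*Some of these blocks are not known.* Take the outermost such block. Let its parent have level $k$ and center $c$. The block is not a first child, so its center is $c+\ell_ku_j$, where $j\ge i$ is the index of the preceding leaf. Take $Z_i(t)=\mathbb B(c+\ell_ku_j,\rho^k)$. By Lemma 3.1(c), only terraces of known blocks contribute to $A$ outside this ball, and every $\psi_{i'}$ vanishes there.

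*All of these blocks are known.* In a shrink, take $Z_i(t)$ empty.

In a move or merge, let $j$ be the last completed leaf. The active well has center $\bar c+\ell u_j$ and radius $r\ell$, with $\bar c$ determined by earlier keys. Indeed, $\ell=(1-\alpha)\ell_{k-1}+\alpha\ell_k$ in a move, and $\ell=\ell_k$ in a merge. Let $Z_i(t)$ be the support of this well if $j\ge i$, and empty otherwise.

In a leaf with index below $i$, take $Z_i(t)$ empty. In leaf $i$, take $Z_i(t)=\mathbb B(c+\ell_0u_i,1)$. Outside this ball $q_1=0$, and (3.4) shows that the only term of $A$ involving $u_i$ is $\langle u_i,\psi_i\rangle$.

In each case, let $F_i$ consist of the remaining terms of $F$. ∎

## 4 Lower Complexity Bounds

From now on the keys are independent. Each has the law $\mathcal N(0,I_d/d)$ conditioned on having norm at most $2$.

### 4.1 The cost of locating one key

Set $H=\frac12\max\{d,d^2\sigma^2\}$.

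**Lemma 4.1.** *Let $u$ be a key, and let $\xi^{(1)},\xi^{(2)},\dots$ be independent standard Gaussian vectors, independent of $u$. A procedure with independent side information makes at most $H$ measurements $\langle v,u+\sigma\xi^{(\nu)}\rangle$, choosing $v$ and $\nu$ adaptively. Then its output $\hat u$ satisfies, for every $r>0$,*

$$\mathbb P(\|u-\hat u\|\le r)\le\tfrac43\,(4er^2)^{d/4}.$$

*Proof.* By Markov's inequality, the conditioning event has probability at least $3/4$. It thus suffices to prove the bound without the factor $4/3$ for an unconditioned Gaussian $u$.

By Gram–Schmidt, we may assume that the vectors used with each fixed $\nu$ are orthonormal. The measurements then have the form $\langle v_l,u\rangle+\sigma\zeta_l$. Here $\|v_l\|=1$, and $\zeta_l$ is standard normal given $u$ and the past.

If $H=d/2$, the component of $u$ orthogonal to all $v_l$ retains its prior law given the data. Otherwise $\sigma>0$, and the posterior is Gaussian with precision matrix

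$$dI+\sigma^{-2}\sum_lv_lv_l^{\top}.$$

The second term has trace at most $d^2/2$, so at least $d/2$ of its eigenvalues are at most $d$.

In both cases there are at least $d/2$ orthonormal directions in which the posterior coordinates are independent Gaussians of variance at least $1/(2d)$. Such a coordinate $X$ satisfies $\mathbb E\,e^{-\gamma(X-y)^2}\le(1+\gamma/d)^{-1/2}$ for all $y\in\mathbb R$ and $\gamma>0$. Taking $\gamma=d/(4r^2)$ gives

$$\mathbb P(\|u-\hat u\|\le r\mid\text{data})\le e^{\gamma r^2}(1+\gamma/d)^{-d/4}\le(4er^2)^{d/4}.\qquad∎$$

For $r=8/\rho$ and $\rho\ge700$, the bound of the lemma is at most $\frac43\rho^{-d/4}$.

### 4.2 The main lower bound

We next show that the costs of the $N$ keys add up.

**Lemma 4.2.** *Suppose that an algorithm calls (3.9), with repeated use allowed. Suppose also that its total weight is at most $NH$ and that it issues at most $M$ points, including its output. Then, except with probability at most $3NM\rho^{-d/4}$, all these points satisfy $\|\nabla F\|>1/\Lambda$.*

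*Proof.* We may assume that the algorithm is defined for every sequence of answers and stops before exceeding its budget. We run it in an auxiliary experiment divided into stages. In stage $i$, a query $x$ to realization $\nu$ receives the answer

$$F_i(x)-\langle u_i+\sigma\xi_i^{(\nu)},\psi_i(x)\rangle-\sigma\sum_{i'<i}\langle\xi_{i'}^{(\nu)},\psi_{i'}(x)\rangle.\tag{4.1}$$

A stage ends with the first call that brings its total weight above $H$. Fewer than $N$ stages are completed, so every point is issued in some stage $i\le N$. Call a point $(t,z)$ issued in stage $i$ a *hit* if $z\in Z_i(t)$.

Fix $i\le N$ and $l\le M$. We bound the probability that the $l$th point is issued in stage $i$ and is a hit. A hit means that $\|u_j-(z-\bar c)/\ell\|\le r$, with $j,\bar c,\ell$ as in Lemma 3.4.

First consider hits with $j=i$. Treat the earlier keys, their noise vectors and the algorithm's randomness as side information. Earlier stages do not involve $u_i$ or any $\xi_i^{(\nu)}$. In stage $i$, the vectors $\psi_i(x)$ of one call span a space whose dimension is at most the weight of that call. The call can therefore be answered with that many measurements. Every point of the stage, including those in its last call, is chosen after at most $H$ measurements. Lemma 4.1 bounds the probability by $\frac43\rho^{-d/4}$.

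Now consider hits with $j>i$. Condition on the algorithm's randomness, all noise vectors and $u_1,\dots,u_i$. This fixes the point and $j$. Conditioning further on $u_{i+1},\dots,u_{j-1}$ fixes $\bar c$ and leaves the law of $u_j$ unchanged. Lemma 4.1 with no measurements gives the same bound.

By a union bound, a hit occurs with probability at most $3NM\rho^{-d/4}$. If there is no hit, Lemma 3.4 shows that (4.1) equals the true answer at every query. By induction on the calls, the true run then coincides with the auxiliary one. The same lemma gives the gradient bound at all its points. ∎

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $L_c\ge0$, $M\ge1$ and*

$$\Gamma=C\,(MT)^{C/n},$$

*and suppose that $T\ge\max\{1,\Gamma\}$. Consider any randomized algorithm, with repeated use allowed, that issues at most $M$ points including its output and has total weight at most*

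$$\frac{n(1+B)T}{\Gamma}.$$

*Then there is a pair $(\phi,f)$ satisfying Assumption 2.1 and Oracle M for which, with probability at least $9/10$, none of these points is $\epsilon$-stationary.*

*Proof.* Take $\rho=\max\{700,\lceil(30MT)^{4/d}\rceil\}$. Since $4/d\le8/n$, any fixed power of $\rho$ is at most $\Gamma$ when $C$ is large enough. We choose $C$ so that $16b\Lambda^8\le\Gamma$.

Let $N=b^J$ be the largest power of $b$ not exceeding $T/\Lambda^4$. Since $T\ge\Gamma$, we have $J\ge1$. Put $\sigma=L_c/(\Lambda^2\epsilon)$ and

$$\phi(x)=\frac{\Lambda^3\epsilon^2}{L_1}F\Big(\frac{L_1x}{\Lambda^2\epsilon}\Big),\qquad f(x,\xi)=\frac{\Lambda^3\epsilon^2}{L_1}\widehat F\Big(\frac{L_1x}{\Lambda^2\epsilon},\xi\Big).$$

By (P1), $\nabla\phi$ is $L_1$-Lipschitz and the initial gap is at most $\Lambda^4N\epsilon^2/L_1\le\Delta$. By (P3), $f$ satisfies (2.1). Moreover, $\|\nabla\phi\|>\epsilon$ exactly when $\|\nabla F\|>1/\Lambda$ at the corresponding point. Finally,

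$$NH\ge\frac{T}{b\Lambda^4}\cdot\frac{n(1+B)}{16\Lambda^4}\ge\frac{n(1+B)T}{\Gamma},\qquad 3NM\rho^{-d/4}\le\frac1{10}.$$

Lemma 4.2 applies, and averaging over the keys gives a fixed pair $(\phi,f)$. ∎

### 4.3 Consequences for finite difference methods

The factor $\Gamma$ is bounded once the dimension is logarithmic in $MT$.

**Corollary 4.4.** *Suppose that $T\ge C$ and $n\ge\log((1+B)T)$. For every algorithm, with repeated use allowed, and each budget below, there is an instance on which no $\epsilon$-stationary point is queried or returned within that budget, with probability at least $9/10$:*

*(a) $c_0\,n(1+B)T$ function values;*

*(b) $c_0\,n(1+B)T/\min\{m,n\}$ calls, if each call has at most $m\le e^n$ points;*

*(c) $c_0(1+B)T\,m^{-C/n}$ calls, if each call has at most $m$ points and $T\ge Cm^{C/n}$.*

*Proof.* Stop the algorithm at the stated budget. Apply Theorem 4.3 with $M=\lceil mn(1+B)T\rceil+1$, taking $m=1$ in this formula for (a). The assumption on $n$ gives $(MT)^{1/n}\le Cm^{1/n}$, and hence $\Gamma\le Cm^{C/n}$. ∎

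The same orders bound the expected time of the first visit to a stationary point, which is the criterion used in [2].

That paper also allows the right-hand side $(L_c^2+L_v^2\|\nabla\phi(x)\|^2)\|y-x\|^2$ in (2.1), where $x$ is the base point of the call. Its step size rule then gives (1.1) with $B$ replaced by $B+nL_v^2$. This additional term is also necessary.

**Corollary 4.5.** *Consider Oracle S-0.2 of [2] with $\epsilon_f=0$, and allow its noise law to depend on the base point of the call. Then Corollary 4.4 holds with $B$ replaced everywhere by $B+nL_v^2$.*

*Proof.* Use the instance with noise constant $(L_c^2+L_v^2\epsilon^2)^{1/2}$, but return exact values whenever the base point is $\epsilon$-stationary. This oracle is admissible. It agrees with the unmodified one until a stationary point is queried. ∎

**Discussion.** Taking $m=s+1$ in Corollary 4.4(b) shows that, under its assumptions, the method of [2] has optimal order for every $s$. Taking $m=e^n$ shows that exponentially many additional points per call save only a constant factor. For $L_c=0$, we obtain $\Omega(nT)$ exact function values, and $\Omega(T)$ rounds of $e^n$ parallel evaluations, as soon as $T\ge C$ and $n\ge\log T$.

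The last lower bound is the standard obstruction from Gaussian mean estimation. It places no limit on the use of each realization.

**Proposition 4.6.** *If $T\ge2\cdot10^4$, every algorithm that solves the problem uses more than $B/(2\cdot10^4)$ realizations in the worst case.*

*Proof.* Let $u$ be a key in $\mathbb R^n$, and put

$$\phi(x)=\tfrac{L_1}2\|x\|^2-100\epsilon\langle u,x\rangle,\qquad f(x,\xi)=\phi(x)-L_c\langle\xi,x\rangle,$$

with $\xi$ standard Gaussian. The initial gap is at most $2\cdot10^4\epsilon^2/L_1\le\Delta$. Each realization is determined by $n$ measurements with $\sigma=L_c/(100\epsilon)$. An $\epsilon$-stationary point locates $u$ to within $1/100$. With at most $B/(2\cdot10^4)=n\sigma^2/2$ realizations, Lemma 4.1 in dimension $n$ bounds the probability of this by $1/10$. ∎

## 5 Algorithms That Share Realizations

We now show that the factor $T$ can be reduced with larger query sets or with repeated use. The idea is to make one batch of realizations accurate at every point reachable in $p$ iterations.

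### 5.1 A first-order oracle with small directional variance

Under (2.1), coordinate differences can be perfectly correlated. Their variance in one direction can then be $nL_c^2$. Random directions avoid this.

Let $\delta=\epsilon/(16L_1)$. Attach to each realization independent directions $w_1,\dots,w_n$, uniform on the unit sphere, and define

$$g(x)=\sum_{j=1}^n\frac{f(x+\delta w_j,\xi)-f(x-\delta w_j,\xi)}{2\delta}\,w_j.$$

**Lemma 5.1.** *For every $x$ and every unit vector $v$,*

$$\|\mathbb Eg(x)-\nabla\phi(x)\|\le\frac\epsilon{16},\qquad\operatorname{Var}\langle g(x),v\rangle\le6\Big(1+\frac{L_c^2}{\epsilon^2}\Big)\big(\epsilon+\|\nabla\phi(x)\|\big)^2.$$

*Proof.* The mean $\mathbb Eg(x)$ is the average of $\nabla\phi$ over $\mathbb B(x,\delta)$; see [6] or [2, Section 4.4.12]. The bias is therefore at most $L_1\delta$.

We split the variance by conditioning on $\xi$. Let $w$ be uniform on the sphere and let $w'=w-2\langle w,v\rangle v$. The centered conditional mean of $\langle g,v\rangle$ equals

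$$\frac n{2\delta}\,\mathbb E_w\Big[\big(e(x+\delta w,\xi)-e(x+\delta w',\xi)\big)\langle w,v\rangle\Big].$$

By (2.1) and Minkowski's inequality, its $L^2$ norm is at most $nL_c\mathbb E\langle w,v\rangle^2=L_c$.

For fixed $w$, the difference quotient has second moment at most $L_c^2+2\langle\nabla\phi(x),w\rangle^2+L_1^2\delta^2/2$. The $n$ summands of $g$ are independent given $\xi$. Using $\mathbb E\langle y,w\rangle^2\langle v,w\rangle^2\le3\|y\|^2/n^2$, we find that the expected conditional variance is at most

$$L_c^2+L_1^2\delta^2/2+6\|\nabla\phi(x)\|^2/n.$$

Adding the two contributions proves the claim. ∎

We combine samples by a standard median-of-means construction [9]. Take $k_2$ groups of $k_1=\lceil10^5(1+L_c^2/\epsilon^2)\rceil$ realizations each. Let $\mathcal V$ be a $1/2$-net of the unit sphere with at most $5^n$ elements. For $v\in\mathcal V$, let $\operatorname{med}_v$ be a median of the group averages of $\langle g(x),v\rangle$. Choose $\hat g(x)$ to minimize $\max_{v\in\mathcal V}|\langle\hat g,v\rangle-\operatorname{med}_v|$.

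Put $\gamma=(\epsilon+\|\nabla\phi(x)\|)/64$. By Chebyshev's inequality, a group average is within $\gamma$ of its mean with probability at least $3/4$. By Hoeffding's inequality, all the medians are within $\gamma$ except with probability $5^ne^{-k_2/8}$. In that event $\|\hat g-\mathbb Eg\|\le4\gamma$, and so

$$\|\hat g(x)-\nabla\phi(x)\|\le\tfrac18\big(\epsilon+\|\nabla\phi(x)\|\big).\tag{5.1}$$

### 5.2 Fixed step algorithm and complexity analysis

Let $\eta=\epsilon/(4L_1)$. Fix a maximal $\eta/4$-separated set $\mathcal X\subset\mathbb R^n$ containing $0$.

**Algorithm 1 (Descent with shared realizations).** The input is an integer $p\ge1$. Start at $x=0$ and perform at most $\lfloor25T\rfloor+1$ iterations.

1. At the first iteration, and after every $p$ iterations, draw a new batch of $k_1k_2$ realizations and their directions.
2. Compute $\hat g(x)$ from the current batch. If $\|\hat g(x)\|\le3\epsilon/4$, return $x$.
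3. Replace $x$ by a point of $\mathcal X$ nearest to $x-\eta\hat g(x)/\|\hat g(x)\|$.

**Theorem 5.2.** *Suppose that Assumption 2.1 and Oracle M hold, and that $T\ge1$. With $k_2=\lceil8\log(260\,T(55p)^n)\rceil$, Algorithm 1 returns an $\epsilon$-stationary point with probability at least $9/10$. It uses at most*

$$C\Big(1+\frac{L_c^2}{\epsilon^2}\Big)\big(n\log(2p)+\log T\big)\Big\lceil\frac Tp\Big\rceil$$

*realizations. It can be implemented in either of two ways:*

*(a) under repeated use, with at most $p$ calls per realization and $2n$ points per call;*

*(b) under single use, with at most $(22p)^n$ points per call.*

*Proof.* Each step has length at most $5\eta/4$. By comparing volumes, at most $(11p)^n$ points of $\mathcal X$ lie within $5\eta p/4$ of the point at which a batch is drawn. This set is fixed before the batch is drawn, and it contains every iterate that uses the batch. There are at most $26T$ batches. A union bound shows that (5.1) holds on all these sets, except with probability at most $26T(55p)^ne^{-k_2/8}\le1/10$.

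Assume this event. If the algorithm returns $x$, then (5.1) gives $\|\nabla\phi(x)\|\le\epsilon$. Otherwise $\|\nabla\phi(x)\|>5\epsilon/9$, and the error in (5.1) is at most $0.35\|\nabla\phi(x)\|$. The angle between $\hat g(x)$ and $\nabla\phi(x)$ then has cosine at least $0.93$. The step, including rounding, decreases $\phi$ by at least

$$(0.93-0.25)\,\eta\,\frac{5\epsilon}9-\frac{L_1}2\Big(\frac{5\eta}4\Big)^2\ge\frac{\epsilon^2}{25L_1}.$$

There can be at most $25T$ such steps, so the algorithm returns a point. Multiplying $k_1k_2$ by the number of batches gives the stated count.

Implementation (a) is immediate. For (b), evaluate each realization in advance at all points $x\pm\delta w_j$, with $x$ in the set above. There are at most $2n(11p)^n\le(22p)^n$ of them. ∎

**Corollary 5.3.** *Suppose that $L_c\ge\epsilon$, $T\ge C$ and $n\ge\log((1+B)T)$. Let $K$ be the smallest worst-case number of realizations with which the problem can be solved.*

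*(a) Under single use with at most $m$ points per call, where $m\ge2n$,*
$$c_0B\max\{1,Tm^{-C/n}\}\le K\le CB\max\{1,Tm^{-1/n}\}\log T.$$
*If also $m\le e^n$, then $K=\Theta(BT)$.*

*(b) Under repeated use with at most $p$ calls per realization and at most $m$ points per call, where $2n\le m\le e^n$,*
$$c_0B\max\{1,T/p\}\le K\le CB\max\{1,T/p\}\log\big(2\min\{p,T\}\big).$$

*Proof.* The lower bound in (a) follows from Corollary 4.4(c) and Proposition 4.6. The proposition covers the case $T<Cm^{C/n}$. For (b), there are at most $pK$ calls, so Corollary 4.4(b) and Proposition 4.6 apply.

For the upper bounds, note that $n(1+L_c^2/\epsilon^2)\le2B$ and $\log T\le n$. In (a), use Theorem 5.2(a) with $p=1$ when $m<22^n$. This gives $K\le CBT$. For larger $m$, use Theorem 5.2(b) with $p=\min\{\lceil T\rceil,\lfloor m^{1/n}/22\rfloor\}$. In (b), use Theorem 5.2(a) with $\min\{p,\lceil T\rceil\}$ in place of $p$. ∎

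**Discussion.** Under these assumptions, storing seeds reduces the number of realizations from $\Theta(BT)$ to $O(B\log T)$, with only $2n$ points per call. Without stored seeds, the same reduction requires $T^{\Omega(n)}$ points per call. Neither option lowers the order of the number of function values, by Corollary 4.4(a).

## 6 Connections with Other Results

**Chain constructions.** Revealing hidden directions one at a time is the method of Carmon, Duchi, Hinder and Sidford [4]. Arjevani et al. [1] use noise to make each revelation expensive. Lower bounds against parallel queries were developed in [5] for convex problems and in [15] for stationary points. These results use dimensions polynomial in $1/\epsilon$. Our auxiliary experiment follows the same general pattern.

**Joint bounds in dimension and accuracy.** The closest work is that of Xia and Yuan [13]. They bound the number of function values for randomized algorithms that may reuse samples. They use a Gaussian channel for noisy values and adaptive linear measurements for exact ones, and Lemma 4.1 is an argument of the same kind. Their exact-value bound $\Omega(nT)$ holds when $n$ is at least of order $T\log T$. Peng, Tang and Jia [11] give a deterministic bound in the same range. Zhang et al. [14] prove joint bounds on Euclidean balls, also with reusable samples.

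We do not claim the count of function values as new in that high-dimensional range. To our knowledge, the new parts are its validity for Oracle M in logarithmic dimension, the tight count of calls against exponentially large query sets, and the trade-offs in Corollary 5.3.

**Hidden paths.** Low-dimensional lower bounds based on a hidden descending path go back to Vavasis [12]; see also [3, 8]. Recursive constructions in fixed dimension appear in [16, 17], where individual exact queries are counted. Our function belongs to this family. Its additional feature is that each key enters linearly outside a ball of exponentially small probability. Noise satisfying (2.1) can then mask the key in all $n-1$ coordinates.

**Upper bounds.** Uniform estimation of gradients is a familiar route to stationary points of an expected loss [10]. Section 5 combines it with smoothing [6] and median-of-means estimation [9]. This requires no smoothness of the realizations and no moments beyond (2.1).
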